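# The most valuable data set for weak linear latent features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Should a fixed measurement budget buy a few precise measurements or many noisy ones? We answer this for learning the strengths of Gaussian linear latent features. An experiment may measure any entries of the data matrix at any precisions, chosen in advance, with total precision $B\to\infty$. We assume that no feature carries more than a fraction $B^{-1/2-\varepsilon}$ of the signal variance, and that the effective number of features is $o(B)$. Then one experiment is asymptotically best for every finite decision problem about the strengths: a full square array with signal-to-noise ratio one in every entry. We also find the exact limiting power against local alternatives for every experiment that is spread over sufficiently many rows and columns. For $m$ equally strong features and $m\ll B\le m^{2-\eta}$, the minimax error in estimating $m$ is $(8+o(1))m^2/B$. The second moment of the pairwise covariances attains it, with far fewer variables and observations than there are features.

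*Introduction.* Large recordings in biology and physics are often summarized by the number and the strengths of their latent features. Whoever plans such a recording must divide limited resources among the number of variables $N$, the number of observations $T$, and the quality of each measurement. Fleig and Nemenman [1] studied the model $\mathbf X=\mathbf{UV}+\sigma\mathbf R$, with $m\le N,T$ Gaussian features, and raised this trade-off. They assessed it through an approximate condition for a gap in the eigenvalue density. They also observed that features leave a trace in the data when there is no gap. The gap therefore does not measure the full value of an experiment. To do that, one must optimize over all ways of analyzing the data.

Earlier work treats parts of this problem. The threshold for distinguishing a Wishart matrix from one with independent Gaussian entries is known [2, 3], and Brennan, Bresler and Huang [4] extended it to arbitrary bipartite patterns of observed entries. The optimal power for detecting finitely many weak spikes in white noise is also known [5]. In both cases one of the hypotheses has no features. Dobriban [6] allows a general background, and optimizes over linear spectral statistics of a full data matrix. Sums over cycles are established estimators of spectral moments [7, 8], and Khetan and Oh [9] studied how they depend on the sampling pattern. Finally, a signal-to-noise ratio near one is a classical prescription for estimating a variance [10, 11], with an analogue in single-cell sequencing [12].

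Here we optimize over the pattern of measured entries, their precisions, and the analysis together. Every hypothesis contains a diverging number of features, and none is close to pure noise in the optimal experiment. We work at budgets too small to resolve individual features. There the value of an experiment is controlled by the singular values of one explicit matrix, and this determines the best experiment.

*The model and its regime.* A *spectrum* is a finite list $\lambda=(\lambda_\mu)$ of nonnegative numbers with sum one. A *design* is a deterministic nonnegative matrix $s=(s_{tn})$ of any finite size. For each entry with $s_{tn}>0$ we observe

$$X_{tn}=S_{tn}+\frac{R_{tn}}{\sqrt{s_{tn}}},\qquad S_{tn}=\sum_\mu\sqrt{\lambda_\mu}\,U_{t\mu}V_{\mu n},\tag{1}$$

where all entries of $U,V,R$ are independent standard Gaussians. Thus $s_{tn}$ is the signal-to-noise ratio (SNR) of the entry. The model of Ref. [1] has constant $s$ and a *flat* spectrum, consisting of $m$ values equal to $1/m$.

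Precisions add when a measurement is repeated, so we define the *cost* of a design as $\sum_{t,n}s_{tn}$. A *line* is a row or a column, and its *load* $L$ is the sum of $s$ along it. A *unit rectangle* is an $N$-column, $T$-row design with all $s_{tn}=1$.

Write $p_k=\sum_\mu\lambda_\mu^k$, and let $m=1/p_2$ be the effective number of features. All limits are as the budget $B\to\infty$, and spectra and designs may depend on $B$. For a fixed $\varepsilon\in(0,1/2)$, we call a spectrum *weak* if

$$\lambda_{\max}\le B^{-1/2-\varepsilon},\qquad m=o(B).\tag{2}$$

The scale $B^{-1/2}$ is the one at which a single feature produces an outlying eigenvalue in a unit square of cost $B$. No other assumption is made on the shape of the spectrum.

*Value of a design.* Define the reliability matrix $\tau$ and the numbers $I_k$ by

$$\tau_{tn}=\frac{s_{tn}}{1+s_{tn}},\qquad I_k(s)=\frac{\operatorname{tr}(\tau\tau^{\mathsf T})^k}{2k}.$$

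Since $\tau_{tn}^2\le s_{tn}/4$, every design of cost at most $B$ satisfies

$$I_k(s)\le\frac{\|\tau\|_F^{2k}}{2k}\le I_k^*:=\frac{(B/4)^k}{2k}.\tag{3}$$

For two spectra, put $\delta_k=p_k(\lambda')-p_k(\lambda)$ and

$$d(s)^2=\sum_{k\ge2}\delta_k^2I_k(s),\qquad d_*^2=\sum_{k\ge2}\delta_k^2I_k^*.$$

Let $\Phi$ be the standard normal distribution function.

**Theorem 1.** *Let $\lambda,\lambda'$ be weak, with $d_*=O(1)$. Let $s$ have cost at most $B$, and fix $\alpha\in(0,1)$.*

*(a) Let $\omega\to\infty$ arbitrarily slowly, and obtain $s^\circ$ from $s$ by deleting every line of load above $\omega m(\lambda)$. Every level-$\alpha$ test of $\lambda$ against $\lambda'$ under $s$ has power at most*

$$\Phi\big(\Phi^{-1}(\alpha)+d(s^\circ)\big)+o(1).$$

*Moreover, $d(s^\circ)\le d(s)\le d_*$.*

*(b) If the largest load is $o(1/\lambda_{\max})$ for both spectra, the optimal power is $\Phi(\Phi^{-1}(\alpha)+d(s))+o(1)$.*

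The proof is in Appendices A–D. Briefly, we first show that the features themselves contain independent Gaussian noise, which lowers the effective precision of an entry from $s$ to $\tau$. Next, a change in $p_k$ acts on the law of the data through a differential operator indexed by closed walks of length $2k$. Integrating these operators by parts against the hidden noise gives asymptotically Gaussian scores. This bounds all tests without computing the likelihood.

For a full array at constant SNR, $2kI_k=Q^k$, where

$$Q=NT\left(\frac{\mathsf{SNR}}{1+\mathsf{SNR}}\right)^2.\tag{4}$$

Within the range of part (b), Eq. (4) is thus the exact exchange rate between variables, observations and quality. Part (a) shows where the exchange stops. Effort spent on a line of load much larger than $m$ is asymptotically wasted.

*The best design.* A unit rectangle of cost $B$ gives equality in Eq. (3) for every $k$ at once. As a result, the best experiment does not depend on the question asked about the spectrum.

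**Theorem 2.** *(a) Fix an integer $J$ and a finite set of actions. Let $\lambda^1,\dots,\lambda^J$ be weak. Take a unit rectangle with $NT=(1+o(1))B$ and $N,T=o(1/\lambda_{\max})$ for each spectrum; the square $N=T=\lfloor\sqrt B\rfloor$ always qualifies. For every design of cost at most $B$ and every decision rule, there is a randomized rule on the rectangle that takes each action with the same probability, up to $o(1)$, under each $\lambda^i$.*

*(b) Conversely, let $\lambda,\lambda'$ be weak, with $d_*$ bounded away from zero and infinity. Suppose that a design $s$ of cost at most $B$ attains power $\Phi(\Phi^{-1}(\alpha)+d_*)-o(1)$ at a fixed level $\alpha\in(0,1)$. Then $s$ is within entrywise $\ell^1$ distance $o(B)$ of a unit rectangle with sides $O(m)$.*

Part (a) is an asymptotic form of Blackwell's ordering of experiments [13]. It covers any prior and any bounded loss on the $J$ candidates, and it places no restriction on the distances between them. Both parts are proved in Appendix E.

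*Number of latent features.* In Ref. [1], the pairwise correlations of the pure signal have variance $1/m$ in the limit of many observations. On a rectangle, the corresponding unbiased estimator of $p_2$ is the mean squared pairwise covariance with its diagonal terms removed:

$$\hat p_2=\frac{\sum_{n\ne n'}\sum_{t\ne t'}X_{tn}X_{tn'}X_{t'n}X_{t'n'}}{N(N-1)T(T-1)}.$$

**Theorem 3.** *Fix $\eta>0$ and let $m\ll B\le m^{2-\eta}$. Let $\mathbb E_{m'}$ refer to the flat spectrum with $m'$ features. Then*

$$\inf_{s,\hat m}\ \max_{m/2\le m'\le 2m}\ \frac{\mathbb E_{m'}(\hat m-m')^2}{(8m'^2/B)^2}\longrightarrow1,$$

*where the infimum is over all designs of cost at most $B$ and all estimators. The limit is attained on the unit square by clipping $\hat p_2$ to $[1/(2m),2/m]$ and inverting it.*

The error falls as $1/B$, faster than the familiar $B^{-1/2}$. The optimal square has $N=T\ll m$, so even its noiseless signal matrix has full rank.

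*Discussion.* For weak features, the prescription is to measure each entry until its noise variance equals its signal variance, and then to enlarge the array without leaving holes. An SNR of $10$ or of $0.1$ wastes about two thirds of the budget. A few variables observed $T\gg m$ times at unit SNR have vanishing relative efficiency, by Theorem 1(a). The same is true of a uniform array of cost $B$ with $N,T\ge m$, because it has $Q\le B^2/m^2=o(B)$.

Other prices for precision are easily included. Suppose that a measured entry costs $c_0+s$, with $c_0\ge0$ fixed. The proof of Theorem 2(a) then applies with the SNR that maximizes $\tau^2/(c_0+s)$, namely $(1+\sqrt{1+8c_0})/2$.

The results assume Gaussian features and noise, known precisions, and a normalized total signal variance. Outside the load condition of Theorem 1(b), we give only an upper bound on the power. We do not treat designs that adapt to earlier measurements. Nor do we treat budgets of order $m^2$ and above, which include the arrays with $N,T\ge m$ and constant SNR studied in Ref. [1]. The best design in these two settings is not determined here.

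## Appendix A: Noise hidden in the latent features

Throughout, $\lambda_*=B^{-1/2-\varepsilon}$ and $K=\lceil2/\varepsilon\rceil$. Since $p_k\le\lambda_*^{k-1}$, the terms with $k>K$ contribute $o(1)$ to $d(s)^2$ and $d_*^2$. Constants $C$ do not depend on $B$ or on the design. We regard lines as the vertices of a bipartite graph whose edges $e=(t,n)$ are the measured entries.

Call a line *heavy* if its load exceeds $L_0=B^{1/2+\varepsilon/4}$, and *light* otherwise. There are at most $H=B/L_0$ heavy rows and at most $H$ heavy columns. The *core* consists of the edges with two heavy endpoints. For a sequence $\eta_B\downarrow0$, define

$$j_{tn}=\begin{cases}(1+\eta_B)\tau_{tn}&\text{off the core},\\ (\log B)^4\min(L_t,L_n)/L_0&\text{on the core}.\end{cases}$$

Using $\min(L_t,L_n)^2\le L_tL_n$, we find for large $B$ that

$$\|j_{\rm core}\|_F^2=o(B),\qquad\|j\|_F^2\le B,\qquad\sum_ej_e\le3B.\tag{A1}$$

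Also, the sum of $j_{\rm core}$ along any line is at most $\sqrt B$.

**Lemma 1.** *One can choose $\eta_B$ so that the following holds. Let $X$ be generated by features whose variances are at most $\lambda_*$ and sum to at least $\theta\in[1/3,1]$. There are a $\sigma$-field $\mathcal G$, independent of $R$, and an event $\Omega\in\mathcal G$ with $\mathbb P(\Omega^c)\le e^{-B^{1/3}}$, such that $X$ is Gaussian given $\mathcal G$. On $\Omega$ its conditional covariance is at least $\operatorname{diag}(\theta/j_e)$.*

*Proof.* If $X$ is an affine function of a standard Gaussian vector and has covariance $\Sigma$, then $M^{\mathsf T}\Sigma^{-1}M$ is the least squared length of a change in that vector which shifts $X$ by $M$. Call this the *price* of $M$. Its square root is a norm. We must bound the price by $\theta^{-1}\sum_ej_eM_e^2$.

We use the Chevet and Gordon inequalities with Gaussian concentration [14]. Let $G$ have $r$ rows and independent standard Gaussian entries, and let $A,D$ be deterministic. With probability at least $1-Ce^{-\sqrt B/2}$,

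$$\|AGD\|\le C\big(\|A\|\|D\|_F+\|A\|_F\|D\|+B^{1/4}\|A\|\|D\|\big),\tag{A2}$$

$$\min_{|z|=1}|z^{\mathsf T}GD|\ge\|D\|_F-C(\sqrt r+B^{1/4})\|D\|.\tag{A3}$$

Put $\kappa=B^{-\varepsilon/4}$. We apply these bounds only $O(B/\kappa)$ times, and $\Omega$ is the event that they all hold.

*Conditioning.* First consider a group of features with diagonal variance matrix $\Lambda$ and total variance $\theta'\in[1/\log B,1]$. Let $\mathcal E$ be the span of the vectors $\Lambda^{1/2}U_t$ for heavy $t$, and let $\mathcal F=\Lambda^{1/2}\mathcal E$. Condition on $U_t$ for heavy rows, on the projection $P_{\mathcal F}U_t$ for light rows, and on $P_{\mathcal E^\perp}V_n$ for all columns.

Since $P_{\mathcal F^\perp}\Lambda^{1/2}P_{\mathcal E}=0$, the signal is affine in the remaining Gaussians $P_{\mathcal F^\perp}U_t$ and $P_{\mathcal E}V_n$. The same identity shows that the random matrices used below are determined by the conditioning.

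*Light rows.* A light row $t$ has at most $L_0/\kappa=B^{1/2+\varepsilon/2}$ entries with $s_{tn}\ge\kappa$. If there are any, apply Eq. (A3) to their columns, with $D=\Lambda^{1/2}P_{\mathcal F^\perp}$. Here $\|D\|^2\le\lambda_*$ and $\|D\|_F^2\ge\theta'-H\lambda_*$. Hence a change $y\in\mathcal F^\perp$ of $U_t$ shifts these entries by $\tau_{tn}M_{tn}$, with

$$|y|^2\le\frac{1+o(1)}{\theta'}\sum_n\tau_{tn}^2M_{tn}^2,$$

where the sum is over these entries.

A change of $R$ supplies the remaining $(1-\tau)M$, at price $s(1-\tau)^2M^2=\tau(1-\tau)M^2$ per entry. On entries with $s<\kappa$ it supplies all of $M$, at price at most $(1+\kappa)\tau M^2$. It also cancels the effect of $y$ on those entries. By Eq. (A2), this last step has price at most $C(\kappa+L_0\lambda_*+B^{-\varepsilon})|y|^2=o(|y|^2)$.

Different rows use different Gaussians. A shift supported on light rows therefore has price at most

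$$\frac{1+o(1)}{\theta'}\sum_e\tau_eM_e^2.\tag{A4}$$

*Heavy rows.* Now let $M$ be supported on heavy rows, and work column by column. If column $n$ has no entry with $s\ge\kappa$, use $R$ alone. Otherwise change $V_n$ by $y_n\in\mathcal E$ so as to shift its entries in heavy rows by $\tau_{tn}M_{tn}$, and supply the rest through $R$. By Eq. (A3) with $r\le H$, these changes also obey the bound (A4).

They cause an unwanted shift $M'$ on light rows. Equation (A2), with $D=\Lambda^{1/2}P_{\mathcal E}$, gives

$$\sum_t\tau_{tn}M_{tn}'^2\le C(B^{-\varepsilon}+\lambda_*L_n)|y_n|^2.$$

We cancel $M'$ using the result for light rows. For light columns, this correction has relative price $o(1)$. Apart from it, the changes made for heavy and for light rows use disjoint Gaussians, so their squared lengths add. Thus Eq. (A4) holds for every $M$ supported off the core.

For $M$ supported on the core, the same construction has price at most $C\theta'^{-2}\sum(L_n/L_0)M_{tn}^2$, because $L_n>L_0$ and $\lambda_*\le1/L_0$.

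*Combining two groups.* Choose disjoint groups of features with total variances in $[\theta-3/\log B,1]$ and $[1/\log B,2/\log B]$, and condition on all other features. Apply the construction to the first group and its transpose to the second. Use the first group for entries off the core and for core entries with $L_n\le L_t$. Use the second for the other core entries. The claim follows from

$$(a+b+c)^2\le(1+1/\log B)a^2+2(1+\log B)(b^2+c^2).\qquad\square$$

## Appendix B: Closed-walk operators and their Gaussian limit

Fix a weak spectrum $\lambda$, with $m=m(\lambda)$. Call a list of variances *nearby* if its entries are at most $\lambda_*$, their sum is $1+o(1)$, and $p_2=(1+o(1))/m$. Expectations in this appendix refer to any sequence of nearby lists.

### 1. Preliminaries: Integration by parts

Let $f(X)$ be bounded or polynomial, and let $F(S)=\mathbb E_Rf(X)$, which is smooth. Let $\partial$ be the matrix of derivatives $\partial/\partial S_{tn}$, with zeros at unmeasured entries. For an operator with a specified coefficient array, write

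$$P=\sum c(e_1,\dots,e_r)\partial_{e_1}\cdots\partial_{e_r},\qquad|P|^2=\sum c(e_1,\dots,e_r)^2j_{e_1}\cdots j_{e_r}.$$

For operators of mixed order, add the sizes of the homogeneous parts. Then $|PP'|\le|P||P'|$. All orders stay bounded as $B\to\infty$.

By Lemma 1, on $\Omega$ we can enlarge the probability space and write $X=X'+Z$. Here $Z$ has independent $N(0,\theta/j_e)$ entries and is independent of $(X',\mathcal G)$, and we may take $\theta=1-o(1)$. On $\Omega^c$, take $Z$ independent of everything else. Put $Y_e=j_eZ_e/\theta$. Gaussian integration by parts gives

$$\mathbb E[PF]=\mathbb E\big[f\,{:}P(Y){:}\big]+O(B^{-10})|P|\,\|f\|_2.\tag{B1}$$

The colons denote Wick ordering, and $\|{:}P(Y){:}\|_2^2\le r!\,\theta^{-r}|P|^2$ [15]. To obtain the error term, integrate by parts in $R$ on $\Omega^c$, and use $s_e\le(1+B)j_e$ and the Cauchy–Schwarz inequality.

We also need random coefficients. Suppose that they depend only on a set of features whose complement has total variance at least $1/3$. Conditioning on that set and applying the same argument to its complement gives

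$$\big|\mathbb E[PF]\big|\le C\,(\mathbb E|P|^2)^{1/2}\|f\|_2.\tag{B2}$$

### 2. Removing overloaded lines

Let $D_k=\operatorname{tr}(\partial\partial^{\mathsf T})^k$. This is a sum over closed walks of length $2k$, and $|D_k|^2=\operatorname{tr}(jj^{\mathsf T})^k\le B^k$. The *weight* of a walk is the product of $j$ along it.

Call a line *saturated* if its load exceeds $\omega m$. Decreasing $\omega$ only strengthens Theorem 1(a), so we assume $\omega m=o(B)$. Saturated lines are heavy, since $m\ge1/\lambda_*$. Let $D_k^\circ$ retain only the walks that avoid the core, avoid saturated lines, and repeat no vertex.

**Lemma 2.** *For fixed $k\ge2$ and deterministic $P$,*

$$\mathbb E[(D_k-D_k^\circ)PF]=o(B^{k/2})\,|P|\,\|f\|_2.$$

*Proof.* By Eq. (B2), any set of walks of total weight $o(B^k)$ may be discarded. Walks that use the core have weight at most $2k\|j_{\rm core}\|_F\|j\|_F^{2k-1}=o(B^k)$.

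Off the core, $j_e^2\le s_e$. Hence the closed walks of length $2a$ that start at a given unsaturated vertex and avoid the core have total weight at most

$$\omega mB^{a-1}=o(B^a).\tag{B3}$$

A walk with a repeated vertex splits there into two closed walks. So Eq. (B3) disposes of walks that avoid saturated lines but repeat a vertex.

It remains to treat walks that avoid the core and meet a saturated line. Sort them by the first position at which this happens. By symmetry, suppose that the line is a row $t$. The next column must be light, and the sum takes the form

$$\sum_{t\in\mathcal Z}\sum_{t'}\Delta_{tt'}\Pi_{t't},\qquad\Delta_{tt'}=\sum_{n\text{ light}}\partial_{tn}\partial_{t'n}.$$

Here $\mathcal Z$ is the set of saturated rows. The operator $\Pi_{t't}$ sums over a set of walks of length $2k-2$ from $t'$ to $t$, so $|\Pi_{t't}|^2\le[(jj^{\mathsf T})^{k-1}]_{t't}$.

Let $\mathcal Z'\supseteq\mathcal Z$ be the set of rows with load above $\sqrt\omega\,m$. Since $|\Delta_{tt'}|^2\le4L_{t'}$, the terms with $t'\notin\mathcal Z'$ have weight at most

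$$4\Big(|\mathcal Z|\sum_{t'\notin\mathcal Z'}L_{t'}^2\Big)^{1/2}B^{k-1}\le4\omega^{-1/4}B^k.$$

For the other terms, we have

$$\sum_{t\in\mathcal Z,\ t'\in\mathcal Z'}|\Pi_{t't}|^2\le|\mathcal Z'|B^{k-1}\le\frac{B^k}{\sqrt\omega\,m}.\tag{B4}$$

It thus suffices to replace each $\Delta_{tt'}$ by random operators of mean squared size $O(m)$.

Rank the features by decreasing variance, and let sums over $\mu$ run over odd ranks. Then $q=\sum_\mu\lambda_\mu^2\ge p_2/2$, while the even ranks carry variance at least $1/3$. Put $w_\mu=\lambda_\mu/q$ and

$$\xi_{tt'}=\sum_\mu w_\mu(U_{t\mu}U_{t'\mu}-\mathbf 1_{t=t'}),\qquad\beta_{t'n}=\sum_\mu w_\mu\sqrt{\lambda_\mu}\,U_{t'\mu}V_{\mu n},$$

$$\Gamma_{t't''}=\sum_\mu w_\mu\lambda_\mu(U_{t'\mu}U_{t''\mu}-\mathbf 1_{t'=t''}).$$

For smooth $g(S)$ with polynomially bounded derivatives, integration by parts in $U_{t\mu}$ gives $\mathbb E[\xi_{tt'}g]=\sum_n\mathbb E[\beta_{t'n}\partial_{tn}g]$. For light $n$, integrate by parts again in $V_{\mu n}$. Since $\sum_\mu w_\mu\lambda_\mu=1$, we obtain

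$$\mathbb E[\Delta_{tt'}g]=\mathbb E\Big[\Big(\xi_{tt'}-\sum_{n\text{ heavy}}\beta_{t'n}\partial_{tn}-\sum_{t''}\Gamma_{t't''}\Delta_{tt''}\Big)g\Big].$$

The three operators have mean squared sizes at most $2/q$, $\lambda_*\sqrt B/q$ and $8\lambda_*^2B/q$, respectively. Each is $O(m)$.

Take $g=\Pi_{t't}PF$ and sum over $t,t'$. In each of the three sums, distinct indices give distinct sequences of edges, so squared sizes add. Equations (B2) and (B4) finish the proof. $\square$

### 3. The Gaussian limit

For coefficients $b_k=O(B^{-k/2})$, define

$$A=\sum_{k=2}^K\frac{b_kD_k}{2k},\qquad W_k=\frac{D_k^\circ(Y)}{2k},\qquad W=\sum_{k=2}^Kb_kW_k,\qquad\nu=\sum_{k=2}^Kb_k^2I_k(s^\circ).$$

Define Hermite polynomials by $e^{zw-\nu z^2/2}=\sum_rz^r\mathrm{He}_r(w;\nu)/r!$.

**Lemma 3.** *Each moment of $W$ differs by $o(1)$ from that of $N(0,\nu)$. For each fixed $r$,*

$$\mathbb E[A^rF]=\mathbb E[f\,\mathrm{He}_r(W;\nu)]+o(1)\|f\|_2.$$

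*Proof.* Let $A^\circ$ be $A$ with $D_k^\circ$ in place of $D_k$, and put $\mathcal W_r={:}A^\circ(Y)^r{:}$. By Lemma 2, applied to one factor at a time, and Eq. (B1), we have $\mathbb E[A^rF]=\mathbb E[f\mathcal W_r]+o(1)\|f\|_2$.

The variable $W_k$ is a sum of $\prod_eY_e$ over simple cycles, each counted once. These products are orthogonal. Walks with core edges or repeated vertices contribute negligibly to $I_k(s^\circ)$, as above. Hence $\mathbb EW^2=\nu+o(1)$.

Consider the coefficient tensor of $b_kW_k$ in standardized Gaussians, with one slot for each edge of the walk. Its Hilbert–Schmidt norm is $O(1)$. Split its slots into two nonempty sets, and view it as a matrix. Some vertex position of the walk touches both sets, so the matrix is block diagonal according to the value of that vertex. By Eq. (B3), each block has Hilbert–Schmidt norm $o(1)$. The matrix therefore has operator norm $o(1)$.

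The product formula for Wick polynomials [15] expands $W\mathcal W_r$ over matchings between the slots of $W$ and those of the $r$ factors. The empty matching gives $\mathcal W_{r+1}$. Complete matchings of $W$ with one whole factor give $r(\mathbb EW^2)\mathcal W_{r-1}$.

Every other matching contracts some pair of tensors along a nonempty proper subset of the slots of one of them. That contraction has norm $o(1)$, and the remaining contractions are bounded by the Cauchy–Schwarz inequality. Thus

$$W\mathcal W_r=\mathcal W_{r+1}+r\nu\mathcal W_{r-1}+o_{L^2}(1).$$

This is the Hermite recursion. All $L^p$ norms are equivalent on Gaussian polynomials of bounded degree, so induction gives $\mathcal W_r=\mathrm{He}_r(W;\nu)+o_{L^2}(1)$. The claim about moments follows from $\mathbb E\mathcal W_r=0$ for $r\ge1$. $\square$

## Appendix C: Interpolating between two spectra

Let $\lambda,\lambda'$ be weak, with $d_*=O(1)$. Take $b_k=\delta_k$ in $A$, and let $|f|\le1$.

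### 1. Changing one feature

Consider a feature $\sqrt a\,uv^{\mathsf T}$, and a smooth $g(S)$ with bounded derivatives. Integration by parts in $v$ gives $\frac{d}{da}\mathbb Eg=\frac12\mathbb E[u^{\mathsf T}\partial\partial^{\mathsf T}u\,g]$. Integration by parts in $u$ and then in $v$ gives

$$\mathbb E[u^{\mathsf T}(\partial\partial^{\mathsf T})^ku\,g]=\mathbb E[D_kg]+a\,\mathbb E[u^{\mathsf T}(\partial\partial^{\mathsf T})^{k+1}u\,g].$$

Iterating, we find

$$\frac{d}{da}\mathbb Eg=\frac12\sum_{k=1}^Ka^{k-1}\mathbb E[D_kg]+\frac{a^K}2\mathbb E[u^{\mathsf T}(\partial\partial^{\mathsf T})^{K+1}u\,g].\tag{C1}$$

By Eq. (A1), the last operator has mean squared size at most $3\,\mathbf 1^{\mathsf T}(jj^{\mathsf T})^{K+1}\mathbf 1\le27B^{K+2}$. Suppose that $a\le\lambda_*$ and $g=PF$ with $|P|=O(1)$. Then Eq. (B2) bounds the last term by $CB^{1-K\varepsilon}=o(1)$.

### 2. Ordering the changes

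We switch off the features of $\lambda$ and switch on those of $\lambda'$, one at a time. A feature of full variance $a_i$ is changed linearly during a time $a_i/2$, so the total time is one.

To choose the order, we use the Steinitz lemma [16]: vectors of norm at most $c$ in a $K$-dimensional normed space, with sum zero, can be ordered so that all partial sums have norm at most $Kc$. Apply it, in the maximum norm, to the vectors

$$\Big(\frac{\pm a_i^k-a_i\delta_k/2}{\lambda_*^k}\Big)_{1\le k\le K},$$

with the plus sign for features of $\lambda'$. They sum to zero. Their norms are at most $2$, since $|\delta_k|\le\lambda_*^{k-1}$. We obtain a path $\lambda(x)$, $0\le x\le1$, on which

$$r_k(x):=p_k(\lambda)+x\delta_k-p_k(\lambda(x))=O(\lambda_*^k),\qquad1\le k\le K.$$

In particular, the lists $\lambda(x)$ are nearby, uniformly in $x$.

The moments oscillate rapidly along this path, and we compensate for this. With dots denoting derivatives in $x$, put

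$$\rho=\sum_{k=1}^K\frac{r_kD_k}{2k},\qquad\mathcal H=\sum_{k=1}^K\frac{\dot p_kD_k}{2k},\qquad e_K(z)=\sum_{r=0}^K\frac{z^r}{r!}.$$

Then $|\rho|=O(B^{-\varepsilon})$, $|\mathcal H|=O(\sqrt B)$ and $\dot\rho=A-\mathcal H$. For $|P|=O(1)$, Eq. (C1) gives, away from the finitely many switching times,

$$\frac d{dx}\mathbb E_x[e_K(\rho)PF]=\mathbb E_x[Ae_{K-1}(\rho)PF]+\frac{\mathbb E_x[\mathcal H\rho^KPF]}{K!}+o(1)=\mathbb E_x[APF]+o(1).$$

Integrating, we obtain, uniformly in $x$,

$$\mathbb E_x[PF]=\mathbb E_0[PF]+\int_0^x\mathbb E_y[APF]\,dy+o(1).\tag{C2}$$

### 3. Proof of Theorem 1(a)

Iterate Eq. (C2) with $P=1,A,A^2,\dots$, and apply Lemma 3. For each fixed $\ell$,

$$\Big|\mathbb E_{\lambda'}f-\sum_{r<\ell}\frac{\mathbb E_\lambda[f\,\mathrm{He}_r(W;\nu)]}{r!}\Big|\le\sqrt{\frac{\nu^\ell}{\ell!}}+o(1).$$

Every subsequence has a further subsequence on which $\nu\to\nu_\infty$ and $(f,W)$ converges in law under $\lambda$ to some $(f_\infty,W_\infty)$. Here $W_\infty\sim N(0,\nu_\infty)$. All moments of $W$ are bounded, so we may let $B\to\infty$ and then $\ell\to\infty$. This gives

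$$\mathbb E_{\lambda'}f\longrightarrow\mathbb E\big[f_\infty\,e^{W_\infty-\nu_\infty/2}\big].\tag{C3}$$

For a level-$\alpha$ test, $0\le f_\infty\le1$ and $\mathbb Ef_\infty\le\alpha$. The Neyman–Pearson lemma bounds the limit by $\Phi(\Phi^{-1}(\alpha)+\sqrt{\nu_\infty})$, and $\nu=d(s^\circ)^2+o(1)$. Finally, $I_k$ is increasing in each entry of $\tau$, so $d(s^\circ)\le d(s)\le d_*$. $\square$

## Appendix D: Distribution of the cycle statistics

Let $\lambda$ be weak, and suppose that the largest load $L$ satisfies $L\lambda_{\max}\to0$. Then $L=o(m)$, so no line is saturated. For $2\le k\le K$, define sums over the simple cycles $\gamma$ of length $2k$:

$$\mathcal C_k=\sum_\gamma\prod_{e\in\gamma}\tau_eX_e,\qquad c_k=\sum_\gamma\prod_{e\in\gamma}\tau_e=I_k(s)+o(B^k).$$

Wick's formula gives $\mathbb E\mathcal C_k=c_kp_k$. We claim that

$$\operatorname{Cov}(\mathcal C_k,\mathcal C_l)=c_k\mathbf 1_{k=l}+o(B^{(k+l)/2}).\tag{D1}$$

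Only pairs of cycles that share $i\ge1$ vertices contribute. Wick's formula pairs the edges at each vertex of their union, decomposing it into closed trails. A trail of length $2r$ contributes $p_r\le\lambda_{\max}^{r-1}$. The exception is a trail formed by a doubled edge, where the noise changes $p_1=1$ into $1+1/s_e=1/\tau_e$. A pairing with $\ell$ trails thus contributes at most

$$\lambda_{\max}^{k+l-\ell}\prod_{e\in\gamma\cup\gamma'}\tau_e.$$

The pairing that keeps the two cycles separate cancels against the product of their means.

Every other pairing has $\ell\le i$. To see this, form a graph with one node for each trail and one edge for each shared vertex. It is connected, so $\ell\le i+1$, with equality only for a tree. A leaf of that tree would be a trail that passes through shared vertices exactly once. Such a trail is one of the original cycles, which forces $i=1$ and the pairing already cancelled.

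Now sum $\prod_{e\in\gamma\cup\gamma'}\tau_e$ over pairs with $i$ shared vertices. Summing over $\gamma$ costs at most $B^k$, and each new vertex of $\gamma'$ costs at most $L$. This gives $CB^kL^{2l-i}$. Take the geometric mean with the bound obtained by exchanging the two cycles. The contribution to the covariance is then at most

$$CB^{(k+l)/2}(L\lambda_{\max})^{k+l-i}\lambda_{\max}^{i-\ell}.$$

This is negligible unless $\ell=i=k+l$. In that case all trails are doubled edges, so $\gamma=\gamma'$, and the sum is $c_k$. This proves Eq. (D1).

For $b_k=O(B^{-k/2})$, let $f=\sum_kb_k(\mathcal C_k-c_kp_k)$. Then $\mathbb Ef^2=\nu+o(1)$. A closed walk with distinct edges inside a simple cycle is the whole cycle. Hence $D_k\,\mathbb E_R\mathcal C_l=2kc_k\mathbf 1_{k=l}$, and $AF=\nu+o(1)$. Lemma 3 now gives $\mathbb E[fW]=\nu+o(1)$, so that

$$\mathbb E(f-W)^2\longrightarrow0.$$

The centered and scaled $\mathcal C_k$ are therefore asymptotically independent Gaussians.

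The statistic $\sum_{k=2}^K\delta_k\mathcal C_k$ has variance $d(s)^2+o(1)$ under both $\lambda$ and $\lambda'$, and its two means differ by $d(s)^2+o(1)$. Thresholding it attains the bound in Theorem 1(a). On subsequences where $d(s)\to0$, a test that ignores the data suffices. This proves Theorem 1(b). $\square$

On the rectangle of Theorem 2, put $\hat p_k=\mathcal C_k/c_k$. We have shown that

$$\big(\sqrt{I_k^*}\,(\hat p_k-p_k)\big)_{2\le k\le K}\Longrightarrow N(0,\mathrm{Id}),\tag{D2}$$

with convergence of second moments.

## Appendix E: Optimality of the unit rectangle

### 1. Proof of Theorem 2(a)

It suffices to approximate the given rule along a subsequence of any given subsequence. We may thus assume that all differences $\sqrt{I_k^*}\,(p_k(\lambda^i)-p_k(\lambda^{i'}))$, for $2\le k\le K$, converge in $[-\infty,\infty]$. Group the candidates into classes within which all these limits are finite. By Eq. (D2), the rectangle identifies the true class with probability tending to one.

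Within a class, choose a base spectrum $\lambda$, and let $h_k^i$ be the limiting normalized differences from it. Let $f$ be the vector of action probabilities of the given rule. Along a further subsequence, $(f,(W_k/\sqrt{I_k^*})_k)$ converges in law under $\lambda$ to $(f_\infty,\zeta)$. By Lemma 3 and Eq. (3), the $\zeta_k$ are independent $N(0,v_k)$ variables with $v_k\le1$.

Put $\psi(\zeta)=\mathbb E[f_\infty\mid\zeta]$. By Eq. (C3), $\mathbb E_{\lambda^i}f$ tends to the mean of $\psi$ under independent $N(v_kh_k^i,v_k)$ variables. From the rectangle, form

$$v_k\sqrt{I_k^*}\,\big(\hat p_k-p_k(\lambda)\big)+\sqrt{v_k-v_k^2}\;g_k,$$

with fresh standard Gaussians $g_k$. By Eq. (D2), this vector has exactly that limiting law. Apply to it a continuous randomized rule that approximates $\psi$ in $L^1$ of the finitely many limiting laws. The error can be made arbitrarily small. $\square$

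### 2. Proof of Theorem 2(b)

For $k\ge2$ we have $I_k(s)/I_k^*\le4\|\tau\|^2/B$. Theorem 1(a) therefore forces both $\|\tau\|^2$ and $\|\tau\|_F^2$ to be $(1-o(1))B/4$.

Let $a$ be the indicator matrix of the entries with $1/2\le s_e\le2$. The identity

$$\frac s4-\tau^2=\frac{s(1-s)^2}{4(1+s)^2}$$

gives $\sum_e|s_e-a_e|=o(B)$ and $\|\tau-a/2\|_F^2=o(B)$. So $a$ has $(1+o(1))B$ ones and is within squared Frobenius distance $o(B)$ of a matrix of rank one.

Some nonzero row of $a$ then makes an angle $o(1)$ with the row space of that matrix. If $\mathcal N$ is the support of this row, it follows that $\sum_t\operatorname{dist}(a_t,\mathbb R\mathbf 1_{\mathcal N})^2=o(B)$. For a zero-one row, this squared distance is at least half its Hamming distance to the nearer of $0$ and $\mathbf 1_{\mathcal N}$. Rounding every row accordingly gives the required rectangle.

Suppose that one of its sides had $N/m\to\infty$ along a subsequence. With $\omega=\sqrt{N/m}$, the design $s^\circ$ would have cost at most $T\omega m+o(B)=o(B)$. Then $d(s^\circ)\to0$, contradicting Theorem 1(a). $\square$

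### 3. Proof of Theorem 3

The flat spectra in question are weak for a suitable $\varepsilon$. By Eq. (D2), $(B/8)(\hat p_2-1/m')$ is asymptotically standard normal along any sequence of $m'$, and its square is uniformly integrable. Since $1/B=o(1/m)$, clipping and inverting gives the upper bound.

For the lower bound we use the argument of Hodges and Lehmann [17]. Fix $\gamma>0$ and a positive integer multiple $h_0$ of $\gamma$. For $h\in\gamma\mathbb Z\cap[-h_0,h_0]$, let $m_h$ be the integer nearest to $m+8m^2h/B$. Note that $1\ll m^2/B\ll m$.

For neighboring values of $h$, we have $|\delta_2|=(1+o(1))8\gamma/B$, and the terms with $k\ge3$ contribute $O(B/m^2)$ to $d_*^2$. Thus $d_*\to\gamma$.

Given a design and an estimator, let $\hat h$ be $(\hat m-m)B/(8m^2)$ clipped to $[-h_0,h_0]$. Equation (C3) and the Cauchy–Schwarz inequality give

$$\big|\mathbb E_{m_{h+\gamma}}\hat h-\mathbb E_{m_h}\hat h\big|\le\sqrt{(e^{\gamma^2}-1)\operatorname{Var}_{m_h}\hat h}+o(1).$$

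Suppose that the normalized risk is at most $\varrho^2$ along a subsequence. Then the bias and the standard deviation of $\hat h$ are at most $\varrho+o(1)$ in size at every grid point. Summing over the grid gives

$$2h_0-2\varrho\le\frac{2h_0}\gamma\sqrt{e^{\gamma^2}-1}\;\varrho.$$

Letting $\gamma\to0$ and $h_0\to\infty$, we conclude that $\varrho\ge1$. $\square$
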